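# Edge Localization below the Percolation Threshold in Bounded-Geometry Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what subtended angles reveal about bearing vectors when so many sensors fail that the edge localization graph has only finite components. We consider an infinite planar triangulation whose graph is known, with edge lengths bounded above and triangle areas bounded below. Each agent independently reports its subtended angles with a known probability $\lambda$. Otherwise it is silent or reports an outlier from a known distribution. For small $\lambda$ and large $r$, we show that the best worst-case expected cosine of the error in the relative bearing of two edges at distance $r$ is
$$\exp\Big(-\Theta\big(\log\tfrac1\lambda\cdot\min\{\log r,\ \log\tfrac1\lambda\}\big)\Big).$$
For every $\lambda>0$ this quantity stays bounded away from zero as $r\to\infty$, so there is no threshold for doing better than guessing. The absence of a threshold persists when the working sensors have Gaussian noise of any known variance.

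**Keywords:** Edge localization, Subtended angles, Outliers, Percolation, Angular synchronization, Quasiconformal maps

## 1. Introduction

Angle measurements are attractive in multi-agent systems because they need neither a compass nor a range sensor. Many formation control and localization schemes, however, take bearing vectors in a common frame as their input. The task of computing these vectors from subtended angles was named *edge localization* by Oh, Fidan and Ahn [1].

The work in [1] runs a consensus law on the directed line graph of an *edge localization graph*. The estimates reach the true bearings, up to a common rotation, exactly when that graph has an oriented spanning tree. Piovan et al. [2] characterized planar orientation localizability and used cycles to reduce noise. Conditions under which angles determine positions were given in [3,4], and the work in [5] used geometric realizability to denoise angles.

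Random failures have been studied for angular synchronization, where unconstrained phases are estimated from their differences. Singer [6] showed that dense graphs tolerate a large fraction of outliers. For grids, Abbe et al. [7] proved two impossibility results. In the plane, smooth noise with a positive density makes distant relative phases unrecoverable, however weak the noise is. In every dimension, the same happens when the uncorrupted measurements do not percolate; see also [8].

These results suggest that nothing can be learned about distant bearings once the edge localization graph falls apart. This paper shows that the opposite holds in triangulations of bounded geometry, when the graph and the failure model are known. Bearings in such a network are not unconstrained phases, since the triangles must fit together even where nothing is measured.

The contributions are the following, with $\lambda$ the probability that a sensor works. First, we estimate the relative bearing of two long baselines with an error that tends to zero with their length, for every $\lambda>0$ and uniformly in their separation. Next, for two single edges at a large distance $r$ and for small $\lambda$, we determine the optimal correlation up to constant factors in the exponent. It follows a power law in $r$ up to distances polynomial in $1/\lambda$, and beyond them it remains at $\exp(-\Theta(\log^2(1/\lambda)))$. Finally, we show that a positive correlation survives additional Gaussian noise of any variance. The estimators are centralized, and we make no claim about their running time.

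Several ingredients come from elsewhere. Beltrami coefficients are a standard description of deformed meshes [9]. Quasiconformal maps with independent random coefficients were shown to homogenize in [10,11]; here the coefficient is arbitrary and must be inferred from corrupted samples. Unbiased estimation of a polynomial approximant goes back at least to [12], and the inversion of an erasure channel is central to population recovery [13]. Our bound on a sum of influences follows the Markov-inequality method of [14]. The impossibility proof uses the slow spirals of John [15]. A physical analogue of our conclusion is the orientational order of planar crystals noted by Mermin [16].

Section 2 collects the tools and states the problem. Section 3 decomposes a relative bearing into contributions from dyadic scales. Section 4 constructs the estimators and proves the matching impossibility result. Section 5 treats noisy angles, and Section 6 concludes.

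## 2. Preliminaries and Problem Statement

### 2.1 Preliminaries

We identify the plane with $\mathbb C$. We write $B(a,R)$ for a disc, $|A|$ for the area of a planar set, and $\|\cdot\|$ for the supremum norm. The Beltrami coefficient of a quasiconformal map $f$ is $\bar\partial f/\partial f$.

**Lemma 1** ([17, Chs. III and V], [18, Chs. 5 and 13]). *Let $\mu$ be measurable with $\|\mu\|\le k<1$.*

*(a) There is a unique quasiconformal homeomorphism $f=f^\mu$ of $\mathbb C$ with coefficient $\mu$ that fixes $0$ and $1$. Every quasiconformal homeomorphism of $\mathbb C$ with this coefficient is $f^\mu$ followed by a complex affine map.*

*(b) The value $f^\mu(b)$ is holomorphic in $\mu$. For bounded $\xi$ and $b\ne0,1$,*
$$\frac{d}{dt}\Big|_{t=0}f^{\mu+t\xi}(b)=-\frac1\pi\int_{\mathbb C}\frac{f(b)(f(b)-1)\,\xi(z)\,(\partial f(z))^2}{f(z)(f(z)-1)(f(z)-f(b))}\,dA(z).$$

*(c) There are $C,\delta_0>0$, depending only on $k$, such that $1/C\le|f(z)|\le C$ for $1\le|z|\le2$, and $|f(A)|\le C|A|^{\delta_0}$ for measurable $A\subset B(0,1)$.*

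**Lemma 2.** *(a) (Chebyshev and Markov [19].) If a complex polynomial $\varphi$ of degree at most $K$ satisfies $|\varphi|\le1$ on $[0,1]$, then $|\varphi(t)|\le(4t)^K$ for real $t\ge1$, and $|\varphi'(0)|\le2K^2$.*

*(b) (Efron–Stein [20].) Let $Y$ have finitely many independent coordinates, and obtain $Y^u$ by resampling coordinate $u$. For bounded complex $H$,*
$$\operatorname{Var}H(Y)\le\tfrac12\sum_u\mathbb E|H(Y^u)-H(Y)|^2 .$$

Let $\mathbb D(k)=\{w\in\mathbb C^N:\|w\|\le k\}$. Suppose that $F$ is holomorphic near $\mathbb D(k')$, where $k'>k$, and let $F_n$ be its Taylor polynomial of total degree $n$ at $0$. Cauchy's formula for $\zeta\mapsto F(\zeta w)$ gives, for $w\in\mathbb D(k)$,
$$F_n(w)=\sum_{m=0}^n\frac1{2\pi \mathrm i}\oint_{|\zeta|=k'/k}\frac{F(\zeta w)}{\zeta^{m+1}}\,d\zeta,\qquad |F(w)-F_n(w)|\le\frac{(k/k')^{n+1}}{1-k/k'}\sup_{\mathbb D(k')}|F|.\tag{1}$$
This bound does not involve the dimension $N$.

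### 2.2 Problem Statement

Let $\mathcal G$ be the graph of a locally finite triangulation of the plane, and fix $\Lambda>0$. A placement $p=(p_u)$ of the agents is *admissible* if its straight triangles tile the plane with the given orientation, have sides at most $\Lambda$, and have areas at least $1$. The true placement is an unknown admissible one.

**Assumption 1.** The triangulation is known. It has an admissible placement $q$ with sides at most $\Lambda/2$ and areas at least $2$.

We fix such a $q$ as a reference drawing and identify each triangle with its copy in that drawing. The placement $q$ depends only on the triangulation and need not be close to $p$.

Throughout, $c$ and $C$ are positive constants that depend only on $\Lambda$, unless stated otherwise. In an admissible placement, all angles are at least some $\alpha_{\min}(\Lambda)>0$, all degrees are at most some $\Delta(\Lambda)$, and all edges have length at least $1/\Lambda$. A disc of radius $R\ge1$ meets at most $CR^2$ triangles.

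Let $\alpha_u=\alpha_u(p)$ be the list of subtended angles between consecutive neighbors of agent $u$. Reports take values in
$$X_u=(\mathbb R/2\pi\mathbb Z)^{\deg u}\cup\{*\},$$
where $*$ denotes silence.

**Assumption 2.** The reports $Y_u$ are independent. With probability $\lambda\in(0,1]$, agent $u$ *works* and $Y_u=\alpha_u$. Otherwise $Y_u$ is drawn from a distribution $Q_u$ on $X_u$ that does not depend on $p$. The *reliability* $\lambda$ and the $Q_u$ are known.

The choice $Q_u=\delta_*$ models missing sensors. A uniform $Q_u$ models outliers, which are not marked as such. We write
$$\ell=1+\log(1/\lambda).$$

The bearing of a directed edge $e=(u,v)$ is $z_e=(p_v-p_u)/|p_v-p_u|$. Angles are unchanged by a common rotation, so the quantity to estimate is the relative bearing $Z(p)=z_e\overline{z_{e'}}$ of two edges. Let $r$ be the reference distance between their tails.

**Problem 1.** Under Assumptions 1 and 2, determine
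$$\Gamma(e,e')=\sup_{\hat Z}\ \inf_{p\text{ admissible}}\ \mathbb E_p\operatorname{Re}\big(\hat Z\,\overline{Z(p)}\big),$$
where $\hat Z$ ranges over functions of the reports with $|\hat Z|\le1$.

Any such $\hat Z$ can be randomized to a unit vector with the same conditional mean. Thus $\Gamma$ is the best expected cosine of the angular error that can be guaranteed, and guessing gives $0$. If $e'$ is an anchor with known bearing, then $\Gamma$ measures how well $z_e$ itself can be estimated.

## 3. Disconnected Edge Localization Graphs and Chains of Triples

We first record how the consensus approach behaves when $\lambda$ is small.

**Example 1.** Let $Q_u=\delta_*$ and $\lambda<1/\Delta$. In the edge localization graph of [1], each silent agent is replaced by unreachable virtual vertices. Two distinct edges therefore lie in one component only if a path of working agents joins them. Counting paths bounds the probability of this event by $2(\Delta\lambda)^{r/\Lambda}$ for $r\ge2\Lambda$, and shows that all components are finite almost surely. Started from independent uniform phases, the law of [1] gives each component an independent uniform bias. Its expected cosine is then at most $2(\Delta\lambda)^{r/\Lambda}$.

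To relate different components, consider the map that sends each $q_u$ to $p_u$ and is affine on every triangle. It is a $C$-bi-Lipschitz homeomorphism of the plane. Let $\mu^p$ be its Beltrami coefficient.

Let a triangle $T$ have vertices $1,2,3$ in counterclockwise order, with angles $\beta_1,\beta_2$ at the first two. Its shape is
$$\zeta=\frac{p_3-p_1}{p_2-p_1}=\frac{\mathrm e^{\mathrm i\beta_1}\sin\beta_2}{\sin(\beta_1+\beta_2)}.$$
If $\zeta_0$ is its reference shape, then
$$\mu^p|_T=\frac{q_2-q_1}{\overline{q_2-q_1}}\cdot\frac{\zeta_0-\zeta}{\zeta-\overline{\zeta_0}}.\tag{2}$$

Multiply (2) by a smooth cutoff with values in $[0,1]$, equal to $1$ when all three angles are at least $\alpha_{\min}$ and supported where all are at least $\alpha_{\min}/2$. This gives a smooth function $w_T$ of two angles modulo $2\pi$. Its derivatives of each order are bounded uniformly in $T$, and $|w_T|\le\kappa$ for some $\kappa(\Lambda)<1$.

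We regard $w_T$ as a function of the reports of two agents, with value $0$ if either report is $*$. At the true angles, $w_T(\alpha)=\mu^p|_T$. Fix $\kappa<\kappa_1<\kappa_2<1$, depending only on $\Lambda$.

For $a\neq b$ put
$$L^\mu(a,b)=\log\frac{f^\mu(b)-f^\mu(a)}{b-a},$$
with the branch continued along $t\mu$, $0\le t\le1$, from $L^0=0$. This function is symmetric in $a,b$ and holomorphic in $\mu$. For two pairs of points define
$$\Psi(\mu)=L^\mu(a,b)-L^\mu(a',b').$$
When $(a,b,a',b')=(q_u,q_v,q_{u'},q_{v'})$, Lemma 1(a) gives
$$\frac{p_v-p_u}{p_{v'}-p_{u'}}=\frac{q_v-q_u}{q_{v'}-q_{u'}}\exp\Psi(\mu^p).\tag{3}$$

**Definition 1** (Triple). A *triple of level* $j\in\mathbb Z$ is $\tau=(a_0,a_1,a_2)$ with
$$2^j\le s:=|a_1-a_0|<2^{j+1},\qquad s\le|a_2-a_0|\le2s .$$
Its function and its probability measure are
$$\Phi_\tau(\mu)=L^\mu(a_0,a_2)-L^\mu(a_0,a_1),\qquad d\nu_\tau=\frac{s^2\,dA(z)}{\pi(s^2+|z-a_0|^2)^2}.$$

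The next lemma says that no set of small $\nu_\tau$-measure has much effect on $\Phi_\tau$.

**Lemma 3.** *There is $\delta(\Lambda)>0$ with the following property. If $\|\mu\|,\|\mu'\|\le\kappa_2$ and $\mu=\mu'$ outside a measurable set $A$, then every triple satisfies*
$$|\Phi_\tau(\mu)-\Phi_\tau(\mu')|\le C\|\mu-\mu'\|\,\nu_\tau(A)^\delta .$$
*In particular, $|\Phi_\tau(\mu)|\le C$.*

*Proof.* After a similarity, assume that $a_0=0$ and $a_1=1$. Then $\nu=\nu_\tau$ is normalized spherical area, and $\Phi_\tau(\mu)=\log(f^\mu(a_2)/a_2)$. The case $a_2=1$ is trivial.

Let $f$ be the normalized map of any coefficient on the segment from $\mu$ to $\mu'$, and put $y_0=f(a_2)$. By Lemma 1(b), the derivative of $\Phi_\tau$ along the segment is
$$-\frac1\pi\int_A(\mu'-\mu)\,G(f)\,(\partial f)^2\,dA,$$
where
$$G(y)=\frac{y_0-1}{y(y-1)(y-y_0)}=\frac{1-1/y_0}{y}-\frac1{y-1}+\frac{1/y_0}{y-y_0}.$$
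The Jacobian of $f$ is at least $(1-\kappa_2^2)|\partial f|^2$. Hence the derivative has modulus at most $C\|\mu-\mu'\|\int_{f(A)}|G|\,dA$.

Since $1/C\le|y_0|\le C$, the density of $|G|\,dA$ with respect to $\nu$ is at most
$$C\big(1+|y|+|y|^{-1}+|y-1|^{-1}+|y-y_0|^{-1}\big).$$
This function has norm at most $C$ in $L^{3/2}(\nu)$. By Hölder's inequality, $\int_{f(A)}|G|\,dA\le C\nu(f(A))^{1/3}$.

Finally, apply Lemma 1(c) to $f$ for the part of $A$ inside the unit disc, and to $1/f(1/z)$ for the part outside. Since $z\mapsto1/z$ preserves $\nu$, we obtain $\nu(f(A))\le C\nu(A)^{\delta_0}$. Take $\delta=\delta_0/3$. The last assertion follows from $\Phi_\tau(0)=0$. ∎

**Lemma 4.** *Suppose that $|a-b|,|a'-b'|\ge\rho$, and let $D$ be the diameter of $\{a,b,a',b'\}$. Then*
$$\Psi=\sum_\tau\pm\Phi_\tau ,\tag{4}$$
*where there are at most three triples of each level, and all levels lie between $\lfloor\log_2\rho\rfloor$ and $\log_2(2D)$. If $R\ge4D$ and two coefficients bounded by $\kappa_2$ agree on $B(a,R)$, then their values of $\Psi$ differ by at most $C(D/R)^{2\delta}$.*

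*Proof.* Choose a point $o$ at distance $2D$ from both $a$ and $a'$. Pass from the pair $(a,b)$ to $(a,o)$ by doubling the distance from $a$ at each step, except that the last step may be shorter. The triple $(o,a,a')$ passes from $(o,a)$ to $(o,a')$. The same doubling procedure, reversed, passes from $(a',o)$ to $(a',b')$. The differences telescope to (4).

For each of these triples of level $j$, we have $\nu_\tau(\mathbb C\setminus B(a,R))\le C4^j/R^2$. Apply Lemma 3 and sum over the levels. ∎

Given a finite set $\mathcal U$ of triangles, we identify $w\in\mathbb C^{\mathcal U}$ with the coefficient that takes these values on $\mathcal U$ and vanishes elsewhere. Let $P_{\tau,n}$ be the Taylor polynomial of degree $n$ of $\Phi_\tau(w)$, so that $P_{\tau,0}=0$. Put $\theta=\kappa_1/\kappa_2$. By (1) and Lemma 3, on $\mathbb D(\kappa_1)$ we have
$$|P_{\tau,n}|\le C,\qquad|\Phi_\tau-P_{\tau,n}|\le C\theta^n,\qquad|P_{\tau,n}(w)-P_{\tau,n}(w')|\le C4^{-\delta j}.\tag{5}$$
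In the last inequality, $j$ is the level of $\tau$, and $w,w'$ differ only on the triangles around one agent. The constants do not depend on $\mathcal U$.

## 4. Edge Localization via Polynomial Extrapolation

Let $X=\prod_uX_u$, the product being over the vertices of the triangles in $\mathcal U$. Write $w(x)=(w_T(x))_{T\in\mathcal U}$, so that $w(x)\in\mathbb D(\kappa)$ for every $x\in X$. All functions on $X$ below are bounded and measurable.

A function $h$ on $X$ has *order at most* $K$ if it is a sum of functions that each depend on at most $K$ agents. A polynomial of degree $n$ in $w(x)$ and $\overline{w(x)}$ has order at most $2n$. Let $\operatorname{osc}h$ be the supremum of $|h(x)-h(x')|$ over $x,x'$ that differ at one agent.

For real $t$ define
$$(\mathsf N_th)(y)=\int h\ d\bigotimes_u\big(t\delta_{y_u}+(1-t)Q_u\big).$$
Then $\mathsf N_s\mathsf N_t=\mathsf N_{st}$ and $\mathbb E_p\,h(Y)=(\mathsf N_\lambda h)(\alpha)$. Thus $(\mathsf N_{1/\lambda}h)(Y)$ is an unbiased estimator of $h(\alpha)$. In general its size is exponential in the number of agents. The next two lemmas give bounds that do not depend on this number.

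**Lemma 5.** *Let $h$ have order at most $K$. Let $A_{u,y}$ and $B_{u,y}$ be probability measures on $X_u$, depending measurably on $y\in X_u$. For $t\ge1$ put*
$$H(y)=\int h\ d\bigotimes_u\big(tA_{u,y_u}+(1-t)B_{u,y_u}\big).$$
*For any independent random variables $Y_u$,*
$$\operatorname{Var}H(Y)\le4K^2(4t)^{2K}\,\|h\|\operatorname{osc}h .$$

*Proof.* For fixed $y$, the value $H(y)$ is a polynomial in $t$ of degree at most $K$. For $t\in[0,1]$ all factors are probability measures, so $\|H\|\le\|h\|$ and $\operatorname{osc}H\le\operatorname{osc}h$. For $t\ge1$, Lemma 2(a) then gives
$$\|H\|\le(4t)^K\|h\|,\qquad\operatorname{osc}H\le(4t)^K\operatorname{osc}h .$$

The function $H$ also has order at most $K$. Fix $y,y'\in X$, and let $D_u$ be the change in $H(y)$ when $y_u$ is replaced by $y'_u$. Given a set $S$ of agents, make this replacement at each $u\in S$ independently with probability $s$. The expected value of $H$ is a polynomial in $s$ of degree at most $K$, bounded by $\|H\|$ on $[0,1]$. Its derivative at $0$ is $\sum_{u\in S}D_u$, which therefore has modulus at most $2K^2\|H\|$.

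Choosing $S$ according to the signs of $\operatorname{Re}D_u$ and $\operatorname{Im}D_u$ gives $\sum_u|D_u|\le8K^2\|H\|$. Hence $\sum_u|D_u|^2\le8K^2\|H\|\operatorname{osc}H$, and Lemma 2(b) completes the proof. ∎

We shall also need to multiply a function of low order by the mean of an arbitrary bounded statistic. The following lemma estimates this product without bias from a single set of reports.

**Lemma 6.** *If $h$ has order at most $K$ and $\|g\|\le1$, then*
$$\big\|\mathsf N_{1/\lambda}\big(h\cdot\mathsf N_{\lambda/2}\,g\big)\big\|\le(8/\lambda)^K\|h\|.$$

*Proof.* For one agent, omit the index $u$ and define measures on $X_u\times X_u$ by
$$M_y=\delta_y\otimes\big(\tfrac\lambda2\delta_y+(1-\tfrac\lambda2)Q\big),\qquad\bar M=\int M_y\,dQ(y),$$
$$S^1_y=\tfrac1\lambda M_y+\big(1-\tfrac1\lambda\big)\bar M,\qquad S^0_y=\tfrac12\bar M+\tfrac12\,Q\otimes\delta_y .$$
Put $S^s_y=sS^1_y+(1-s)S^0_y$. For a fixed $y\in X$ let
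$$\varphi(s)=\int h(x)g(x')\ d\bigotimes_uS^s_{y_u}(x_u,x'_u).$$
The value to be bounded is $\varphi(1)$.

Both $S^0_y$ and $S^1_y$ have second marginal $\frac12(\delta_y+Q)$. If a summand of $h$ does not depend on agent $u$, then the factor at $u$ enters its integral only through this marginal, which does not depend on $s$. Thus $\varphi$ is a polynomial of degree at most $K$.

The coefficient of $\bar M$ in $S^s_y$ is $\frac12+\frac s2-\frac s\lambda$. So $S_y^s$ is a probability measure for $0\le s\le\lambda/2$, and $|\varphi|\le\|h\|$ on that interval. Rescale the interval and apply Lemma 2(a) with $t=2/\lambda$. ∎

We now split $\Psi$ into a polynomial that can be estimated accurately and a remainder whose size is bounded independently of the distance.

**Lemma 7.** *In the setting of Lemma 4, let $\rho\ge1/\Lambda$. For every finite $\mathcal U$ there is a polynomial $P(w)$ such that*
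$$|\Psi-P|\le C\min\{\ell\rho^{-c/\ell},\ \log(2+D)\}\quad\text{on }\mathbb D(\kappa_1).\tag{6}$$
*For reports of reliability $\lambda/2$, the statistic $\hat P=\mathsf N_{2/\lambda}(P\circ w)$ has mean $P(w(\alpha))$ and standard deviation at most $\min\{\frac1{10},C\rho^{-\delta/2}\}$.*

*Proof.* For a small $\gamma(\Lambda)>0$ put $n_j=\max\{0,\lfloor\gamma j/\ell\rfloor\}$. Obtain $P$ from (4) by replacing each $\Phi_\tau$ of level $j$ by $P_{\tau,n_j}$. The assertion about the mean follows from $\mathsf N_{\lambda/2}\mathsf N_{2/\lambda}=I$.

By Lemma 5 and (5), a term of level $j$ in $\hat P$ has standard deviation at most
$$Cn_j(8/\lambda)^{2n_j}2^{-\delta j}\le C\mathrm e^{7\ell n_j}2^{-\delta j},$$
where $C$ does not depend on $\gamma$. Such a term vanishes unless $j\ge1/\gamma$. If $7\gamma\le\frac\delta2\log2$, then each remaining term has standard deviation at most $C2^{-\delta j/2}$. By the triangle inequality in $L^2$, the total is at most $C\rho^{-\delta/2}$. It is also at most $\frac1{10}$ when $\gamma$ is small enough. Fix such a $\gamma$.

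By (5), we have $|\Psi-P|\le C\sum_j\theta^{n_j}$, the sum being over the levels that occur. There are at most $C\log(2+D)$ of them. Moreover,
$$\sum_{j\ge\lfloor\log_2\rho\rfloor}\theta^{n_j}\le\sum_{j\ge\lfloor\log_2\rho\rfloor}\theta^{\gamma j/\ell-1}\le C\ell\rho^{-c/\ell}.$$
This proves (6). ∎

For long baselines the remainder is small, which gives the first result.

**Theorem 1.** *Under Assumptions 1 and 2, let $u,v,u',v'$ be any agents with $|q_v-q_u|,|q_{v'}-q_{u'}|\ge\rho\ge1$. A logarithm of $(p_v-p_u)/(p_{v'}-p_{u'})$ can be estimated with root mean square error at most*
$$C\,\ell\,\rho^{-c/\ell}$$
*for every admissible $p$, whatever the distance between the two pairs.*

*Proof.* Let $\mathcal U$ consist of the triangles meeting $B(q_u,4D\rho)$. Replace each report, independently with probability $\frac12$, by a fresh draw from $Q_u$. The new reports have reliability $\lambda/2$. By Lemmas 4 and 7, $\hat P$ estimates $\Psi(\mu^p)$ with root mean square error at most
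$$C\big(\rho^{-2\delta}+\ell\rho^{-c/\ell}+\rho^{-\delta/2}\big).$$
Decrease $c$ if necessary and use (3). ∎

For single edges the remainder is no longer small, and (6) bounds it only by $C\ell$. Its phase factor, however, is close to a polynomial of degree $O(\ell)$, to which Lemma 6 applies.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\lambda\in(0,1]$ and all edges $e,e'$,*
$$\Gamma(e,e')\ge\exp\big(-C\,\ell\min\{\ell,\log(2+r)\}\big).$$
*The bound is attained by an estimator that uses only agents within reference distance $C(1+r)$ of $e$.*

*Proof.* Take $(a,b)$ and $(a',b')$ to be the reference endpoints of $e$ and $e'$. By (3),
$$Z(p)=Z(q)\exp\big(\mathrm i\operatorname{Im}\Psi(\mu^p)\big).$$
Let $\mathcal U$ consist of the triangles meeting $B(a,R)$. By Lemma 4, a radius $R=C(1+r)$ ensures that
$$|\Psi(\mu^p)-\Psi(w(\alpha))|\le\tfrac1{10}.\tag{7}$$

Take $P$ and $\hat P$ from Lemma 7, and put $g=\exp(\mathrm i\operatorname{Im}\hat P)$. The bound on the standard deviation gives
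$$\big|(\mathsf N_{\lambda/2}\,g)(\alpha)-\exp\big(\mathrm i\operatorname{Im}P(w(\alpha))\big)\big|\le\tfrac1{10}.\tag{8}$$

The remainder $\Xi=\Psi-P$ is holomorphic. On $\mathbb D(\kappa_1)$ it is bounded by $A=C\min\{\ell,\log(2+r)\}$, and we may assume $A\ge1$. Let $E_\pm$ be the Taylor polynomials of degree $n$ of $\exp(\pm\Xi/2)$. By (1), their errors on $\mathbb D(\kappa)$ are at most $C\mathrm e^{A/2}(\kappa/\kappa_1)^n$. Since
$$\exp(\mathrm i\operatorname{Im}\Xi)=\exp(\Xi/2)\,\overline{\exp(-\Xi/2)},$$
there is $n\le CA$ for which $h=(E_+\overline{E_-})\circ w$ satisfies
$$\big|h(x)-\exp\big(\mathrm i\operatorname{Im}\Xi(w(x))\big)\big|\le\tfrac1{10}\quad\text{for all }x\in X.\tag{9}$$
In particular, $\|h\|\le2$, and $h$ has order at most $4n$.

Set $H=\mathsf N_{1/\lambda}(h\cdot\mathsf N_{\lambda/2}\,g)$. Lemma 6 gives $\|H\|\le2(8/\lambda)^{4n}$. Furthermore,
$$\mathbb E_pH(Y)=h(\alpha)\,(\mathsf N_{\lambda/2}\,g)(\alpha),$$
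and by (7)–(9) this number is within $\frac3{10}$ of $Z(p)/Z(q)$. Thus the estimator
$$\hat Z=\tfrac12(\lambda/8)^{4n}\,Z(q)\,H(Y)$$
has modulus at most $1$, and
$$\mathbb E_p\operatorname{Re}\big(\hat Z\,\overline{Z(p)}\big)\ge\tfrac14(\lambda/8)^{4n}\ge\exp(-C\ell A)$$
for every admissible $p$. ∎

The exponent in Theorem 2 has the correct order, even when the failed agents are silent and can therefore be identified.

**Theorem 3.** *There are $\lambda_0,r_0,c>0$, depending only on $\Lambda$, with the following property. Under Assumptions 1 and 2, if $\lambda\le\lambda_0$ and $r\ge r_0$, then*
$$\Gamma(e,e')\le\exp\big(-c\,\ell\min\{\ell,\log(2+r)\}\big).$$

*Proof.* Put the reference tail of $e$ at the origin. Let $M\ge10\Lambda$ be a large constant, and consider the annuli
$$A_k=\{M^{2k-1}\le|z|\le M^{2k}\},\qquad k=1,\dots,N.$$
Let $\chi_k$ equal $1$ in the inner disc, $\log(M^{2k}/|z|)/\log M$ on $A_k$, and $0$ in the exterior. For $s\in\{0,1\}^N$ define
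$$\vartheta_s=\pi\sum_ks_k\chi_k,\qquad\psi_s(z)=z\,\mathrm e^{\mathrm i\vartheta_s(z)},\qquad p^s_u=\psi_s(q_u).$$
The bit $s_k$ gives a half-turn to everything enclosed by $A_k$.

We check that $p^s$ is admissible. For $0<|z|\le|z'|$,
$$\big|\psi_s(z)-\psi_s(z')-\mathrm e^{\mathrm i\vartheta_s(z')}(z-z')\big|\le\frac{\pi|z|}{\log M}\log\frac{|z'|}{|z|}\le\frac{\pi|z-z'|}{\log M},$$
and the left side vanishes for $z=0$. Take $z'$ to be the vertex of a triangle farthest from the origin. The new vertices are then within $\pi\Lambda/\log M$ of those of a rigidly moved copy of the triangle.

For large $M$, Assumption 1 shows that each new triangle is positively oriented, has sides at most $\Lambda$, and has area at least $1$. The angle sum at each vertex is a multiple of $2\pi$ that is close to $2\pi$, so it equals $2\pi$. The piecewise affine map is therefore a local homeomorphism. It is proper, since $|\psi_s(z)|=|z|$ and the triangles have bounded size. Hence it is a covering of the plane, and so a homeomorphism.

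Let $V_k$ be the set of agents within reference distance $\Lambda$ of $A_k$. These sets are disjoint, and $V_k$ has at most $C_1M^{4k}$ elements for some $C_1(\Lambda)$. If $u\notin V_k$, then $\chi_k$ takes the same value at $u$ and at all its neighbors. So $\alpha_u(p^s)$ does not depend on $s_k$. On the other hand, if $r\ge M^{2N+1}$, then
$$Z(p^s)=(-1)^{s_1+\dots+s_N}Z(q).$$

Take any estimator, average $\mathbb E_{p^s}\operatorname{Re}(\hat Z\overline{Z(p^s)})$ over all $s$, and condition on the set of working agents. Suppose that some $V_k$ contains no working agent. Flipping $s_k$ then preserves the conditional law of the reports and reverses the sign of $Z$, so the conditional average is zero. Consequently,
$$\Gamma(e,e')\le\mathbb P(\text{every }V_k\text{ contains a working agent})\le\prod_{k=1}^NC_1\lambda M^{4k}.$$

Choose the largest $N$ with $C_1M^{4N}\le\lambda^{-1/2}$ and $M^{2N+1}\le r$. Then $\Gamma(e,e')\le\lambda^{N/2}$. For $\lambda\le\lambda_0$ and $r\ge r_0$, we have $N\ge c\min\{\ell,\log(2+r)\}$ and $\log(1/\lambda)\ge\ell/2$, which proves the claim. ∎

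The same half-turn shows that an estimator which ignores the reports cannot guarantee a positive correlation when $r\ge r_0$. Knowledge of $\mathcal G$ and $q$ alone therefore does not explain Theorem 2.

## 5. Edge Localization with Noisy Subtended Angles

In this section a working agent reports $\alpha_u+\xi_u$ modulo $2\pi$, where all coordinates of the $\xi_u$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. The rest of Assumption 2 is unchanged. Constants may now depend on $\Lambda$, $\lambda$ and $\sigma$.

**Theorem 4.** *Under Assumption 1 and this report model, for every $\lambda\in(0,1]$ and every finite $\sigma$, there is $c(\Lambda,\lambda,\sigma)>0$ such that $\Gamma(e,e')\ge c(\Lambda,\lambda,\sigma)$ for all edges $e,e'$.*

*Proof.* *Step 1: inversion for one agent.* Fix an integer $d\ge1$. For a report $y\ne*$, let $K_y$ be the real signed measure on the torus whose density, with respect to normalized Haar measure, is
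$$\sum_{\|k\|\le d}\exp\big(\sigma^2|k|^2/2+\mathrm ik\cdot(x-y)\big),$$
where $k$ ranges over integer vectors. Let $K_*$ be normalized Haar measure, and put
$$S_y=\lambda^{-1}K_y+(1-\lambda^{-1})\int K_{y'}\,dQ_u(y').$$
Checking on characters shows that
$$\mathbb E\int\phi\,dS_{Y_u}=\phi(\alpha_u)\tag{10}$$
for every trigonometric polynomial $\phi$ of degree at most $d$ in each angle.

The measure $S_y$ has mass $1$ and total variation at most $t=\exp(Cd^2)$. Adding the same multiple of Haar measure to its positive and negative parts writes it as $tA_y+(1-t)B_y$, with probability measures $A_y$ and $B_y$. Hence Lemma 5 applies to products of these measures.

*Step 2: one large scale.* Let $\mathcal U$ be any finite set of triangles, and let $\tau$ have a large level $j$. Replace each $w_T$ by its Fourier partial sum $\tilde w_T$ of degree $\lceil j^{1/8}\rceil$ in each angle. The uniform smoothness of the $w_T$ gives $\|\tilde w_T-w_T\|\le Cj^{-2}$. So $\tilde w$ takes values in $\mathbb D(\kappa_1)$ for large $j$.

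Choose $n\le C\log j$ with $\theta^n\le j^{-2}$, and put $h=P_{\tau,n}\circ\tilde w$. By (5) and Lemma 3,
$$|h(\alpha)-\Phi_\tau(w(\alpha))|\le Cj^{-2},\qquad\|h\|\le C,\qquad\operatorname{osc}h\le C4^{-\delta j}.$$
The function $h$ has order at most $2n$, and it has degree at most $d=n\lceil j^{1/8}\rceil$ in each angle. By (10), its integral against $\bigotimes_uS_{Y_u}$ has mean $h(\alpha)$. By Lemma 5, the variance is at most
$$\exp\big(Cj^{1/4}\log^3j\big)\,4^{-\delta j}.$$
Thus $\Phi_\tau(w(\alpha))$ can be estimated with root mean square error at most $Cj^{-2}$, using only the vertices of $\mathcal U$.

*Step 3: all large scales.* Let $a,a'$ be the reference tails of $e,e'$. Put $b=a+\rho$ and $b'=a'+\rho$, where $\rho=2^J$. Let $W$ be the set of vertices of the closed triangles that meet $[a,b]$ or $[a',b']$. The set $W$ has at most $C\rho$ elements, and the triangles with a vertex in $W$ have total area at most $C\rho$.

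Let $\mathcal U$ consist of the triangles that meet $B(a,4D\rho)$ and have no vertex in $W$. By Lemmas 3 and 4,
$$|\Psi(\mu^p)-\Psi(w(\alpha))|\le C\rho^{-2\delta}+C\sum_{j\ge J}(\rho4^{-j})^\delta\le C\rho^{-\delta}.$$
Summing the estimators of Step 2 according to (4) gives an estimator $\hat\Psi$ of $\Psi(\mu^p)$ with root mean square error at most $C/J$. Fix $J$ so that this is at most $\frac1{10}$. The choice of $J$ does not depend on $e,e'$, and $\hat\Psi$ uses no report from $W$.

*Step 4: the small scales.* It remains to estimate the unit complex number
$$\omega=Z(p)\exp\big(-\mathrm i\operatorname{Im}\Psi(\mu^p)\big).$$
Let $F$ be the piecewise affine map from $q$ to $p$, and write $e=(u,v)$ and $e'=(u',v')$. Up to a known factor, $\omega$ is the phase of
$$\frac{F(b')-F(a')}{p_{v'}-p_{u'}}\Big/\frac{F(b)-F(a)}{p_v-p_u}.$$

The triangles meeting $[a,b]$ are connected through common sides, and one of them contains $e$. The law of sines therefore expresses $(F(b)-F(a))/(p_v-p_u)$ as a polynomial in the quantities $\mathrm e^{\pm\mathrm i\beta}$ and $(\sin\beta)^{\pm1}$, where $\beta$ ranges over the angles of these triangles. The degree and coefficients of this polynomial are bounded in terms of $\Lambda$ and $\rho$. The ratio has modulus at least $c$ because $F$ is bi-Lipschitz. The same statements hold for $e'$.

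Hence $\omega$ is a Lipschitz function of the admissible values of $(\alpha_u)_{u\in W}$, with Lipschitz constant and number of variables bounded independently of $e,e'$. Extend it to a Lipschitz function on the torus and take a Fejér mean. This gives a trigonometric polynomial of bounded degree and size that is within $\frac1{10}$ of $\omega$. By (10), that polynomial has an unbiased estimator $\hat\omega$ which uses only reports from $W$ and satisfies $|\hat\omega|\le C_*(\Lambda,\lambda,\sigma)$.

Since $\hat\omega$ and $\hat\Psi$ are independent,
$$\big|\mathbb E_p\big[\hat\omega\exp(\mathrm i\operatorname{Im}\hat\Psi)\big]-Z(p)\big|\le\tfrac15 .$$
Dividing the estimator by $C_*$ gives $\Gamma(e,e')\ge4/(5C_*)$. ∎

## 6. Conclusion

We examined edge localization under independent sensor failures of known law, in planar triangulations with a known graph and bounded geometry. An oriented spanning tree of the edge localization graph is what the consensus law of [1] needs, but information about distant bearings survives without one. For every positive reliability, the relative bearings of long baselines can be estimated accurately, and those of single edges can be estimated better than by guessing at all distances. For small $\lambda$, the optimal long-range correlation is $\exp(-\Theta(\log^2(1/\lambda)))$. It remains positive under Gaussian noise of any known variance, so neither impossibility theorem of [7] carries over to this setting.

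The constants were not optimized, and no simulations were carried out. We have not shown that the exponent $c/\ell$ in Theorem 1 is sharp, and Theorem 4 gives no sharp dependence on $\sigma$. It also remains open whether a distributed law with little memory can achieve a positive long-range correlation, and whether the outlier distribution must be known.
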